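# The worst duality gap of bounded concave-convex games is zero or at least one third

Claude

*Autonomous unpublished manuscript*

## Abstract

Given two convex sets $X$ and $Y$, consider the supremum of the duality gap over all concave-convex payoffs from $X\times Y$ to $[0,1]$. We show that it is either $0$ or at least $1/3$, with no further assumption on the sets. If one of the sets is separable in an algebraic sense, or if both are centrally symmetric, it equals $1/(1+\alpha(X)+\alpha(Y))$, where $\alpha$ is an asymptotic coefficient of symmetry. In particular it is exactly $1/3$ for the unit balls of any two nonreflexive Banach spaces. Examples show that every number in $[1/3,1]$ occurs, and that no formula of this form holds for all pairs of sets.

## Introduction

The minmax theorems of Fan [2] and Sion [10] rest on compactness and semicontinuity. Perchet and Vigeral [7] removed both when one strategy set is bounded and finite dimensional. Their theorem implies that every bounded concave-convex game then has a value. They also gave two games with payoffs in $[0,1]$, lower value $0$ and upper value $1$, one on infinite dimensional simplices and one on half-lines. This leaves room for an approximate theorem: there might be strategy sets on which the value can fail to exist, but only by a small fraction of the range of the payoff. We prove that there are none, and we compute the worst failure for large classes of sets.

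The closest earlier results that we know are qualitative. Simons [9] proved that a complete bounded convex set is weakly compact if the bilinear minmax equality holds against every equicontinuous convex subset of the dual. There the second strategy set is chosen to fit the first, whereas here both are prescribed, and bilinear payoffs no longer suffice (Remark 4). Hanneke, Livni and Moran [4] and Holzman [5] identified Wald's game of picking the larger integer [11] as the obstruction to a value in classes of win-lose games. Our main construction transfers that game to given convex sets while controlling the range of the payoff.

Throughout, $X$ and $Y$ are nonempty convex subsets of real vector spaces. For $f:X\times Y\to\mathbb R$ write $\underline v(f)=\sup_x\inf_y f$ and $\overline v(f)=\inf_y\sup_x f$, and let
$$\Gamma(X,Y)=\sup\big\{\overline v(f)-\underline v(f)\ :\ f:X\times Y\to[0,1]\text{ concave in }x\text{ and convex in }y\big\}.$$

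A *nested family* in $X$ is a family $(C_i)_{i\in I}$ of nonempty convex subsets of $X$, indexed by a directed preordered set, with $C_j\subset C_i$ whenever $i\preceq j$. For $a\ge0$, call it *$a$-reflectable* if
$$\bigcap_{i\in I}\,(aC_i+X)\neq\emptyset .$$
This means that a single map $x\mapsto c-ax$ sends some point of each $C_i$ into $X$. Set
$$\alpha(X)=\sup\{a\ge 0:\ \text{every nested sequence }(C_n)_{n\geq1}\text{ in }X\text{ is }a\text{-reflectable}\}.$$
Asking instead that $x\mapsto c-ax$ send all of $X$ into $X$ would give Minkowski's measure of symmetry [3].

Finally, call $X$ *separable* if some countable subset of $X$ meets $\lambda x+(1-\lambda)X$ for every $x\in X$ and $\lambda\in(0,1)$.

**Theorem 1.** *Let $X$ and $Y$ be nonempty convex sets. With the convention $1/\infty=0$:*

- *(i) Either $\Gamma(X,Y)=0$ or $\Gamma(X,Y)\ge 1/3$.*
- *(ii) The numbers $\alpha(X)$ and $\alpha(Y)$ belong to $[0,1]\cup\{\infty\}$, and*
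$$\Gamma(X,Y)\ \ge\ \frac1{1+\alpha(X)+\alpha(Y)}.\tag{1}$$
- *(iii) Equality holds in (1) if one of the two sets is separable, or if both are centrally symmetric.*

**Remark 2.** *Finite dimensional convex sets are separable, and so are convex sets with nonempty interior in a separable normed space. Indeed $\lambda x+(1-\lambda)X$ then has nonempty interior relative to $X$. In the first case of (iii), the other set is arbitrary.*

*Proof.* We start with three observations.

First, exchanging the players and replacing $f$ by $1-f$ shows that $\Gamma(X,Y)=\Gamma(Y,X)$.

Second, an $a$-reflectable family is $ta$-reflectable for every $t\in[0,1]$. Indeed, if $c\in aC_i+X$ and $x_0\in X$, then $tc+(1-t)x_0\in taC_i+X$.

Third, let $f$ be bounded and concave-convex, let $F\subset Y$ be finite, and let $w<\overline v(f)$. Then
$$\{x\in X:\ f(x,y)>w\ \text{ for all }y\in F\}\quad\text{is nonempty and convex.}\tag{2}$$
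To see this, consider the payoff $\sum_{y\in F}\pi_yf(x,y)$, where $\pi$ ranges over the simplex on $F$. This game has a value, by the theorem of [7] recalled above with the players exchanged. By convexity in $y$, that value is at least $\overline v(f)$. The statement symmetric to (2) holds for finite subsets of $X$.

**Step 1: the possible values of $\alpha$.** For a directed set $I$, define $\alpha_I(X)$ like $\alpha(X)$, using nested families indexed by $I$. We claim that
$$\alpha_I(X)\in[0,1]\cup\{\infty\}.\tag{3}$$
This is an algebraic relative of Riesz's lemma.

Suppose that every nested family indexed by $I$ is $a$-reflectable, and let $(C_i)$ be one of them. For a suitable $c_1$, the sets $C_i^1=X\cap(c_1-aC_i)$ are nonempty, so they form another nested family. Repeating this twice gives nonempty sets
$$C_i^3\subset X\cap\big(c_3-ac_2+a^2c_1-a^3C_i\big).$$
Hence every nested family indexed by $I$ is $a^3$-reflectable. If $a>1$, iteration gives $\alpha_I(X)=\infty$, which proves (3).

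**Step 2: a triangular system.** Let $a>\alpha(X)$ be a real number. We construct points $x_m\in X$ and concave functions $g_n:X\to[-a,1]$, for $m,n\geq 1$, such that
$$g_n(x_m)\ge \mathbf 1_{n\le m},\qquad \limsup_{n\to\infty} g_n(x)\le 0\quad\text{for every }x\in X.\tag{4}$$
They will play the role of James's triangular systems of vectors and linear functionals [6].

Take a nested sequence $(C_n)$ that is not $a$-reflectable, and pick $x_n\in C_n$. For a nonnegative sequence $\beta$ write $|\beta|=\sum_k\beta_k$. Let $W(x)$ be the set of finitely supported $\beta\geq 0$ such that
$$|\beta|\le1\quad\text{and}\quad x\in\sum_k\beta_kx_k+(1-|\beta|)X.$$
Define
$$g_n(x)=\sup_{\beta\in W(x)}\Big(\sum_{k\ge n}\beta_k-a(1-|\beta|)\Big).$$
The graph of $W$ is convex, so $g_n$ is concave. Since $0\in W(x)$, we have $-a\le g_n\le 1$. The $m$-th unit sequence belongs to $W(x_m)$, which gives the first part of (4).

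The sequence $(g_n)$ is nonincreasing. If the second part of (4) fails at $x$, there are therefore $\eta>0$ and $\beta^n\in W(x)$ with
$$\sum_{k\ge n}\beta^n_k\ge\eta+a(1-|\beta^n|)\quad\text{for all }n.$$
Along a subsequence, $\beta^n$ converges coordinatewise to a summable sequence $\beta$, and $1-|\beta^n|$ converges to some $\sigma\ge0$. For each fixed $N$, along this subsequence,
$$\sum_{k\ge N}\beta_k^n\ \longrightarrow\ 1-\sigma-\sum_{k<N}\beta_k\ \ge\ \eta+a\sigma .$$
As $N$ grows, these limits decrease to $\lambda:=1-\sigma-|\beta|$. Hence $\lambda\ge\eta+a\sigma$.

Put $\delta=\eta/(1+2a)$. Choose a finitely supported $\beta'\ge0$ with $|\beta'|\ge|\beta|-\delta$ and with $\beta'_k<\beta_k$ whenever $\beta'_k>0$. The number
$$\rho=1-|\beta'|-(\lambda-\delta)$$
lies in $[\delta,\sigma+2\delta]$, and $\lambda-\delta\ge a(\sigma+2\delta)\ge a\rho$.

Let $N$ lie beyond the support of $\beta'$. For large $n$ in the subsequence, $\beta^n\ge\beta'$ and $t:=\sum_{k\ge N}\beta^n_k\ge\lambda-\delta$. Since $\beta^n\in W(x)$ and $x_k\in C_N$ for $k\ge N$,
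$$x-\sum_k\beta'_kx_k\ \in\ tC_N+(1-|\beta'|-t)X\ \subset\ (\lambda-\delta)C_N+\rho X.$$
The left-hand side does not depend on $N$. So $(C_n)$ is reflectable with ratio $(\lambda-\delta)/\rho\ge a$, a contradiction. This proves (4).

**Step 3: proof of (ii).** In view of (3), only (1) remains, and we may assume that $\alpha(X)$ and $\alpha(Y)$ are finite. Fix $a>\alpha(X)$ and $b>\alpha(Y)$. Step 2 gives $(x_n,g_n)$ for $X$ and $(y_n,h_n)$ for $Y$, with $g_n\geq -a$ and $h_n\ge-b$.

Let $P$ be the set of finitely supported probabilities on $\{0,1,2,\dots\}$, and let $\delta_n$ be the Dirac mass at $n$. For $\mu,\nu\in P$ write $\bar\mu(n)=\mu(\{n,n+1,\dots\})$, and let
$$L(\mu,\nu)=\sum_{i>j}\mu(i)\nu(j)\in[0,1]$$
be the payoff of Wald's game. Introduce the penalties
$$d(x,\mu)=\sup_{n\ge1}\big(\bar\mu(n)-g_n(x)\big)^+,\qquad e(y,\nu)=\sup_{n\ge1}\big(\bar\nu(n)-h_n(y)\big)^+ .$$
Each is bounded and jointly convex in its two arguments. In the manner of the usual sup-inf regularization of saddle functions [1], define
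$$f(x,y)=\sup_{\mu\in P}\ \inf_{\nu\in P}\ \big[L(\mu,\nu)-d(x,\mu)+e(y,\nu)\big].\tag{5}$$

For fixed $y$, the infimum over $\nu$ is jointly concave in $(x,\mu)$, so $f$ is concave in $x$. For fixed $(x,\mu)$, the bracket is jointly convex in $(y,\nu)$. Its infimum over $\nu$ is thus convex in $y$, and so is $f$.

We have $d(x,\delta_0)\le a$ and $e(y,\delta_0)\le b$. Taking $\mu=\delta_0$, or $\nu=\delta_0$, therefore gives
$$-a\le f\le 1+b.$$

By (4), $d(x_n,\delta_n)=e(y_n,\delta_n)=0$. Taking $\nu=\delta_n$, or $\mu=\delta_n$, we get
$$f(x,y_n)\le\sup_\mu\big[\bar\mu(n+1)-d(x,\mu)\big]\le g_{n+1}(x),$$
$$f(x_n,y)\ge\inf_\nu\big[1-\bar\nu(n)+e(y,\nu)\big]\ge1-h_n(y).$$
By (4) again, $\underline v(f)\le0$ and $\overline v(f)\ge1$. The payoff $(f+a)/(1+a+b)$ takes values in $[0,1]$ and has gap at least $1/(1+a+b)$. Letting $a\downarrow\alpha(X)$ and $b\downarrow\alpha(Y)$ proves (1).

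**Step 4: sets with $\alpha(X)=\infty$.** Assertion (i) follows from (ii) when both coefficients are finite. The remaining case needs a different construction, since $\alpha$ only controls countably many constraints at a time.

Identify $X$ with $X\times\{1\}$, and let $K=\bigcup_{t\ge0}tX$ be the cone over it. Write $|tx|=t$, and write $u\ge u'$ when $u-u'\in K$.

*Claim. Assume $\alpha(X)=\infty$. Let $(C_i)_{i\in I}$ be any nested family in $X$, and let $\eta>0$. There is $u\in K$ with $|u|\le1+\eta$ such that, for each $i$, some $x\in X$ satisfies*
$$u+\varepsilon x\in C_i+K\quad\text{for all }\varepsilon>0.\tag{6}$$

Fix $0<r\le\min(1/2,\eta/4)$. We first show that there is $p\in X$ with
$$(p+rX)\cap(C_i+K)\ne\emptyset\quad\text{for all }i.\tag{7}$$
Suppose instead that each $p\in X$ has an index $i(p)$ for which this intersection is empty. Start from any $x_1\in X$. Given $x_1,\dots,x_n$, let $P_n$ be the finite set of their convex combinations whose coefficients are fractions with denominators at most $n$. Since $I$ is directed, we can choose $x_{n+1}\in\bigcap_{p\in P_n}C_{i(p)}$. The sets $P_n$ increase, so the sets $T_n=\operatorname{conv}\{x_k:k\ge n\}$ satisfy $T_{n+1}\subset C_{i(p)}$ for all $p\in P_n$.

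As $\alpha(X)=\infty$, there is $c\in\bigcap_n(T_n+\frac r2X)$. Write $c=q+\frac r2z$ with $q\in T_1$ and $z\in X$. Approximate the coefficients of $q$ by a rational probability vector, with total error at most $r/2$. This gives $n$, $p\in P_n$ and $z'\in X$ such that $p+\frac r2z'\ge q$. Then
$$p+r\,\frac{z+z'}2\ \ge\ c\ \in\ T_{n+1}+K\ \subset\ C_{i(p)}+K,$$
contrary to the choice of $i(p)$. This proves (7).

We now iterate. Put $C_i^0=C_i$. Given the nested family $(C_i^n)_i$, choose $p_n$ as in (7) and set
$$C_i^{n+1}=\{z\in X:\ p_n+rz\in C_i^n+K\}.$$
This is again a nested family. By induction,
$$p_0+rp_1+\dots+r^np_n+r^{n+1}z\in C_i+K\quad\text{for all }z\in C_i^{n+1}.\tag{8}$$

Since nested sequences are $1$-reflectable, every sequence $(z_n)$ in $X$ admits a point $x\in X$ with
$$2x\in\operatorname{conv}\{z_k:k\ge n\}+K\quad\text{for all }n.\tag{9}$$
Apply this to $z_n=s_n/|s_n|$, where $s_n=p_1+rp_2+\dots+r^{n-1}p_n$. For $k\ge n$ we have $2z_k\ge s_k\ge s_n$. We thus obtain $\bar p\in X$ with $4\bar p\ge s_n$ for all $n$. Put $u=p_0+4r\bar p$, so that $|u|\le1+\eta$.

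Now fix $i$ and pick new points $z_k\in C_i^{k+1}$. By (8), $u+r^{n+1}z_k\in C_i+K$ whenever $k\ge n$. The set $C_i+K$ is convex, so the point $x$ given by (9) satisfies $u+2r^{n+1}x\in C_i+K$ for all $n$. This implies (6).

**Step 5: proof of (i).** By symmetry between the players, it is enough to show that
$$\alpha(X)=\infty\ \text{ and }\ \Gamma(X,Y)>0\quad\Longrightarrow\quad\Gamma(X,Y)\ge 1/2 .\tag{10}$$

Let $f:X\times Y\to[0,1]$ be concave-convex with $\underline v(f)<\overline v(f)$. Choose $\eta>0$ and $w',w$ with
$$(1+2\eta)\,\underline v(f)<w'<w<\overline v(f).$$
Extend $f$ to $K\times Y$ by $f(tx,y)=tf(x,y)$. The extension is nonnegative and superadditive in its first argument, hence nondecreasing in it. The sets in (2) form a nested family indexed by the finite subsets of $Y$. Let $u$ be given by the Claim for this family, and set
$$\varphi(x,y)=\lim_{\varepsilon\downarrow0}f(u+\varepsilon x,y)\in[0,1+\eta].$$
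This function is convex in $y$. The inequality $\varphi(x,y)\le f(u+\eta x,y)$, and (6) applied with $F=\{y\}$, give
$$\inf_y\varphi(x,y)<w'\ \text{ for every }x,\qquad \sup_x\varphi(x,y)\ge w\ \text{ for every }y.\tag{11}$$

Write $x'\preceq x$ if $x\ge\lambda x'$ for some $\lambda>0$. A proper convex combination of two points lies above both in this preorder. Consequently $I=(X,\preceq)$ is directed, and every real function on $X$ that is nondecreasing for $\preceq$ is concave.

If $x\geq\lambda x'$, then $u+\varepsilon x\ge u+\varepsilon\lambda x'$. So $\varphi(\cdot,y)$ is nondecreasing for $\preceq$. By (11), the sets
$$D_x=\{y\in Y:\ \varphi(x,y)\le w'\}$$
form a nested family in $Y$ indexed by $I$. Suppose that $c\in\bigcap_x(bD_x+Y)$. Then $y=c/(1+b)$ belongs to $Y$ and satisfies
$$\sup_x\varphi(x,y)\le\frac{bw'+1+\eta}{1+b},$$
which contradicts (11) for large $b$. Thus $\alpha_I(Y)<\infty$, and (3) gives $\alpha_I(Y)\le1$.

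For any $b>1$ there is therefore a nested family $(D'_x)_{x\in I}$ in $Y$ that is not $b$-reflectable. Define
$$f'(x,y)=1-\sup\{\lambda\in[0,1]:\ y\in\lambda D'_x+(1-\lambda)Y\}.$$
This payoff takes values in $[0,1]$. It is convex in $y$ because $D'_x$ and $Y$ are convex. It is nondecreasing in $x$ for $\preceq$, hence concave in $x$. It vanishes when $y\in D'_x$, so $\underline v(f')=0$.

For each $y$ there is $x$ with $(1+b)y\notin bD'_x+Y$. The admissible $\lambda$ in the definition of $f'(x,y)$ form an interval that contains $0$ but not $b/(1+b)$. Hence $\overline v(f')\ge1/(1+b)$. Letting $b\downarrow1$ proves (10).

**Step 6: proof of (iii).** Let $f:X\times Y\to[0,1]$ be concave-convex, with lower value $\underline v$, upper value $\overline v$ and gap $G=\overline v-\underline v$.

Assume first that one of the sets, say $Y$, is separable, and let $\{s_k\}$ be the corresponding countable set. For every $y\in Y$ and $\lambda\in(0,1)$, convexity gives an index $k$ with
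$$f(\cdot,s_k)\le\lambda f(\cdot,y)+1-\lambda.\tag{12}$$
Let $a,b\ge0$ be such that all nested sequences in $X$ are $a$-reflectable and all those in $Y$ are $b$-reflectable. Fix $w<\overline v$ and $w'>\underline v$.

By (2), the sets $C_n=\{x:f(x,s_k)>w\text{ for all }k\le n\}$ form a nested sequence. So some $x\in X$ satisfies $(1+a)x\in aC_n+X$ for all $n$. Concavity gives $f(x,s_k)\ge aw/(1+a)$ for all $k$, and (12) extends this bound to all $y\in Y$. Letting $w\uparrow\overline v$, we obtain $(1+a)\underline v\ge a\overline v$, that is,
$$\underline v\ge aG.\tag{13}$$

Next choose $q_k\in X$ with $f(q_k,s_k)>w$. By (12), $\sup_kf(q_k,y)\ge w$ for every $y$. The sets $\{y:f(q_k,y)<w'\text{ for all }k\le n\}$ form a nested sequence in $Y$. As above, some $y$ satisfies $f(q_k,y)\le(bw'+1)/(1+b)$ for all $k$. Hence $(1+b)w\le bw'+1$, and in the limit
$$1-\overline v\ge bG.\tag{14}$$
Adding (13) and (14) gives $(1+a+b)G\le1$. Taking suprema over $a$, $b$ and $f$ proves equality in (1).

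Assume now that both sets are centrally symmetric, about $0$ after a translation. Then $f(0,y)\ge f(x,y)/2$ and $f(x,0)\le(1+f(x,y))/2$ for all $x,y$. So (13) and (14) hold with $a=b=1$, and $\Gamma(X,Y)\le1/3$. Moreover $0\in C+X$ for every nonempty $C\subset X$, so $\alpha(X)\in\{1,\infty\}$ by (3), and likewise for $Y$. If both coefficients equal $1$, then (1) is an equality. If one is infinite, (10) forces $\Gamma(X,Y)=0$, and (1) is again an equality. $\square$

The following examples compute $\alpha$ for standard sets and show that the theorem is sharp.

– *The sets considered in [7].* Let $X$ be bounded and finite dimensional. Given a nested sequence, let $\bar x$ be a cluster point of points $x_n\in C_n$, and let $x_0$ be in the relative interior of $X$. Then $a\bar x+x_0\in aC_n+X$ for all $a$ and $n$. So $\alpha(X)=\infty$, and the formula gives $\Gamma(X,Y)=0$ for every $Y$, as it must.

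For $X=[1,\infty)$, the sets $C_n=[n,\infty)$ show that $\alpha(X)=0$. For the set of probabilities on $[0,1]$, take as $C_n$ those carried by $(0,1/n)$. A finite measure cannot give mass at least $a>0$ to all these intervals, so again $\alpha=0$. This accounts for the gap $1$ in the two bounded counterexamples of [7].

– *Unit balls.* Let $B_E$ be the closed unit ball of a Banach space $E$. If $E$ is reflexive, the closures of the sets $C_n$ have a common point $\bar x$. Then $a\bar x\in aC_n+B_E$ for all $a$ and $n$, so $\alpha(B_E)=\infty$.

If $E$ is not reflexive, a theorem of James [6] gives $\theta>0$ and a sequence $(x_n)$ in $B_E$ with
$$\operatorname{dist}\big(\operatorname{conv}\{x_k:k\le n\},\ \operatorname{conv}\{x_k:k>n\}\big)\ge\theta\quad\text{for all }n.$$
Let $C_n=\operatorname{conv}\{x_k:k\ge n\}$. If $c\in\bigcap_n(aC_n+B_E)$ with $a>0$, then $c/a$ is within $1/a$ of both displayed hulls for some $n$, so $a\le2/\theta$. Hence $\alpha(B_E)$ is finite, and by symmetry and (3) it equals $1$. Therefore
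$$\Gamma(B_E,B_F)=\frac13\quad\text{for all nonreflexive Banach spaces }E\text{ and }F.$$
In particular the constant in (i) cannot be increased. For $E=F=c_0$ the supremum is attained: in (5), take $a=b=1$ and let $g_n$ and $h_n$ be the $n$-th coordinate.

– *All intermediate values.* For $s\in(0,1]$, let
$$X_s=\{x\in c_0:\ -s\le x(k)\le1\text{ for all }k\}.$$
Since $-sX_s\subset X_s$, we have $\alpha(X_s)\ge s$. Let $C_n$ consist of the points of $X_s$ whose first $n$ coordinates equal $1$. Any $c\in\bigcap_n(aC_n+X_s)$ lies in $c_0$ and has all its coordinates at least $a-s$, so $a\le s$. Thus $\alpha(X_s)=s$. These sets are separable by Remark 2, so
$$\Gamma(X_s,X_t)=\frac1{1+s+t}.$$
Together with the first example and (i), this shows that the range of $\Gamma$ is exactly $\{0\}\cup[1/3,1]$.

– *The assumption in (iii) cannot be dropped.* Let $Z$ be the set of countably supported functions from $\mathbb R$ to $[0,1]$. Any points $z_n\in C_n$ are supported in a common countable set $A$, and then $\mathbf 1_A\in C_n+Z$ for all $n$. So $\alpha(Z)\ge1$. Now let $C_n$ consist of the finitely supported elements of $Z$ equal to $1$ at $1,\dots,n$. A point $c\in\bigcap_n(aC_n+Z)$ satisfies $a\le c(k)\le1$ for all large integers $k$. Hence $\alpha(Z)=1$.

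On $Z\times Z$, let $f(x,y)=0$ if $\operatorname{supp}x\subset\operatorname{supp}y$, and $f(x,y)=1$ otherwise. The support of a proper convex combination is the union of the supports, so $f$ is concave-convex. Its lower value is $0$ and its upper value is $1$. Using (iii) for the other two pairs,
$$\Gamma(Z,Z)=1,\qquad\Gamma(Z,B_{c_0})=\Gamma(B_{c_0},B_{c_0})=\frac13 .$$
So (1) can be strict. These three values also rule out an identity $1/\Gamma(X,Y)=1+\tilde\alpha(X)+\tilde\alpha(Y)$ valid for all pairs, whatever the coefficient $\tilde\alpha$.

**Remark 3.** *If $X$ and $Y$ have nonempty interior in normed spaces, restricting to Lipschitz payoffs does not change $\Gamma$.* Take interior points $x_0,y_0$ and replace $f$ by
$$f\big((1-\varepsilon)x+\varepsilon x_0,\ (1-\varepsilon)y+\varepsilon y_0\big).$$
A concave or convex function with values in $[0,1]$ is $1/r$-Lipschitz on the points whose open $r$-ball lies in its domain, so the new payoff is Lipschitz. Its lower value is at most $\underline v(f)+\varepsilon$, and its upper value is at least $\overline v(f)-\varepsilon$.

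**Remark 4.** *Biaffine payoffs would not suffice for (1).* Every bounded operator from $c_0$ to $\ell_1$ is compact [8]. So for a bounded biaffine $f$ on $B_{c_0}\times B_{c_0}$, the functions $f(x,\cdot)$ form a totally bounded set for the uniform norm. Up to an arbitrarily small error, the maximizer may then be restricted to a polytope, and $f$ has a value by [7]. Yet $\Gamma(B_{c_0},B_{c_0})=1/3$.

**Remark 5.** *Let $X$ be a bounded closed convex set with nonempty interior in a separable Banach space $E$. Let $X^{\ast\ast}$ be its weak-star closure in $E^{\ast\ast}$, and let $Q$ be the image of $X^{\ast\ast}$ in $E^{\ast\ast}/E$. Then*
$$\alpha(X)=\sup\{a\ge0:\ -aQ\subset Q\}.$$
Indeed, $-aQ\subset Q$ means that $az+X^{\ast\ast}$ meets $E$ for every $z\in X^{\ast\ast}$.

Assume this holds. Given a nested sequence, take $z$ in the weak-star closures of all the $C_n$, and take $c\in E\cap(az+X^{\ast\ast})$. By Mazur's theorem, $c$ is in the norm closure of each $aC_n+X$. For $t\in(0,1)$ and $x_0$ interior to $X$, it follows that $tc+(1-t)x_0\in taC_n+X$ for all $n$. So $\alpha(X)\ge a$.

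Conversely, assume that $az+X^{\ast\ast}$ misses $E$ for some $z\in X^{\ast\ast}$. By separation, each $c\in E$ admits $\ell\in E^\ast$ and $\tau>\ell(z)$ such that $\ell(c)>a\tau+\sup_X\ell$. This inequality defines an open half-space of $E$. Countably many of these half-spaces, given by pairs $(\ell_k,\tau_k)$, cover $E$. The sets $\{x\in X:\ell_k(x)<\tau_k\text{ for all }k\le n\}$ are nonempty because $z\in X^{\ast\ast}$, and they form a nested sequence that is not $a$-reflectable. So $\alpha(X)\le a$.

## References

[1] H. Attouch and R. J.-B. Wets (1983), A convergence theory for saddle functions. *Trans. Amer. Math. Soc.* **280** 1–41.

[2] K. Fan (1953), Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39** 42–47.

[3] B. Grünbaum (1963), Measures of symmetry for convex sets. *Proc. Sympos. Pure Math.* **7** 233–270.

[4] S. Hanneke, R. Livni and S. Moran (2021), Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. arXiv:2102.01646.

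[5] R. Holzman (2023), The minimax property in infinite two-person win-lose games. arXiv:2310.19314.

[6] R. C. James (1964), Weak compactness and reflexivity. *Israel J. Math.* **2** 101–119.

[7] V. Perchet and G. Vigeral (2015), A minmax theorem for concave-convex mappings with no regularity assumptions. *J. Convex Anal.* **22** 537–540.

[8] H. R. Pitt (1936), A note on bilinear forms. *J. London Math. Soc.* **11** 174–180.

[9] S. Simons (1972), Maximinimax, minimax, and antiminimax theorems and a result of R. C. James. *Pacific J. Math.* **40** 709–718.

[10] M. Sion (1958), On general minimax theorems. *Pacific J. Math.* **8** 171–176.

[11] A. Wald (1945), Generalization of a theorem by v. Neumann concerning zero sum two person games. *Ann. of Math.* **46** 281–286.
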